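# MoFi: Provable Learning of Arbitrarily Deep Transformers via Low-Rank Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank activation makes each training step of a language model cheaper. We prove that it can also remove depth as an obstacle to learning. Consider a transformer with softmax attention, RMS normalization and gated SiLU or GELU layers, whose sublayers write into independent low-dimensional subspaces of the residual stream. Suppose that it amplifies small perturbations at most polynomially, and that its nonlinearities operate in a polylogarithmic range. We show that it can be learned from noisy outputs in **quasi-polynomial time, at any polynomial depth and under any input distribution**. The learner sees neither the hidden activations nor the subspaces. More generally, if each block has approximate degree $q$, our algorithm **MoFi** takes time $M^{O(q)}$, where $M$ bounds the size, depth and sensitivity of the network. Statistical query lower bounds show that the exponent $q$ is necessary, and that the cost becomes exponential when the subspaces are not independent.

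## 1 Introduction

CoLA (Liu et al., 2025) replaces the full-size layers of a transformer by auto-encoders $B\sigma(Ax)$ of rank $r$. The design follows from the observation that trained language models have low-rank activations. In experiments it matches full-size training at about half the cost.

**Motivation:** The theory of Liu et al. concerns the best possible fit of one layer. It does not say whether a deep model with low-rank activations can be learned efficiently. A small rank is not enough: two neurons per auto-encoder suffice to compute any parity. Low rank has a second consequence, however. A low-rank sublayer alters only a few directions of the residual stream, so its result can survive to the output in scrambled form. We ask whether a learner can exploit this.

**Limitations of state-of-art:** Recovering hidden units from an unknown linear mixture is understood for one hidden layer with Gaussian or symmetric inputs (Bakshi et al., 2019; Ge et al., 2019). Distribution-free kernel methods compose approximations of the layers, so $L$ blocks of degree $q$ give degree $q^L$. Fitting one layer at a time avoids this, but its errors can grow exponentially with depth even when the true network is stable.

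**Contributions:** We introduce the **Mo**ment **Fi**lter, **MoFi**.

- We prove that a stable deep network is learnable in time $M^{O(q)}\mathrm{poly}(1/\varepsilon)$ if its activations are approximately an unknown linear function of its input and output. The exponent does not depend on depth.
- We deduce a quasi-polynomial algorithm for deep CoLA transformers, and for full-size transformers with low-rank activations. The labels may carry Gaussian noise of polynomial variance.
- We prove statistical query lower bounds for the same architecture. They show that quasi-polynomial cost is necessary and that the low-rank hypothesis cannot be dropped.

| | Depth | Inputs | Access to hidden activations |
|---|---|---|---|
| Bakshi et al.; Ge et al. | one hidden layer | Gaussian or symmetric | unknown noisy linear mixture |
| Kernel methods | enters the exponent | any bounded | none |
| Daniely (2026) | polynomial | any | each is a Boolean output label |
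| **MoFi** | **polynomial** | **any bounded** | **unknown noisy linear mixture** |

*Table 1: Settings of provable learning algorithms.*

## 2 Related Work

**Shallow Networks.** Bakshi et al. (2019) and Ge et al. (2019) recover the weights of one ReLU layer $B\sigma(Ax)$ when $B$ has full column rank. Our decodability condition extends that rank condition across layers. Chen and Li (2024) learn one multi-head attention layer from uniformly random Boolean inputs.

**Deep Networks.** The costs in Zhang et al. (2016), Goel et al. (2017) and Chen et al. (2020) are at least exponential in depth. Supervision of intermediate steps makes deep computations learnable (Wies et al., 2023). The closest result is that of Daniely (2026), who learns an unknown hierarchy of Boolean labels, each a simple function of lower ones. Our intermediate values are real, mixed by an unknown matrix and observed with noise, so rounding cannot reset errors. Simchowitz et al. (2025) study the exponential compounding of real-valued errors in imitation learning.

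**Tools.** Polynomials that nearly vanish on data are used by Livni et al. (2013), and Marx et al. (2021) recover a function from the moments of its graph. Propagating ellipsoids is set-membership filtering (Schweppe, 1968). Our log-determinant objective comes from optimal design (Kiefer and Wolfowitz, 1960), and we use it in the manner of the competitive optimality of log-optimal investment (Bell and Cover, 1980). Our stability condition is a worst-case relative of the noise stability of Arora et al. (2018).

The new step is to combine these tools so that the error does not grow with depth and the failure probability grows only additively.

## 3 MoFi for Learning Deep Networks

### 3.1 A Motivating Example

Consider a residual stack of CoLA layers,
$$s_0=x,\qquad h_l=\sigma(A_ls_{l-1}),\qquad s_l=s_{l-1}+B_lh_l .$$
Its output is $y=x+\sum_lB_lh_l$. If $[B_1,\dots,B_L]$ has full column rank, every $h_l$ is a linear function of $(x,y)$. The equation of each layer is then a shallow identity in $(x,y)$, however deep the map $x\mapsto y$ is. This suggests learning such identities and solving them for $y$.

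Accurate identities are not enough. Suppose that every layer of a network copies the input, so $h_l=x$. The equations
$$h_1=x+\delta,\qquad h_l=2h_{l-1}-x\quad(l\ge2)$$
fit all the data to within $\delta$, but their solution is wrong by $2^{L-1}\delta$. The learner must choose identities that are both accurate and well conditioned, without knowing which directions of $y$ belong to which layer.

### 3.2 Prediction via Moment Filtering

A *network* is a recursion
$$h_l=F_l(x,h_{<l})\quad(l=1,\dots,L),\qquad f(x)=h_L,$$
with $x\in\mathbb R^{d_{\rm in}}$, $h=h(x)=(h_1,\dots,h_L)\in\mathbb R^R$ and $f(x)\in\mathbb R^m$. Write $F=(F_1,\dots,F_L)$. Norms are Euclidean or spectral unless marked otherwise. Fix $q\ge2$, $\varepsilon\in(0,1)$ and $M\ge\max(d_{\rm in},R,L,q)$, and set
$$t=\frac{\varepsilon}{6M^2},\qquad H=M^{13},\qquad \tau=\frac{t}{6MH},\qquad \mu=t\tau^4M^{-10q}. \tag{1}$$

Let $\phi(x,u)$ be the vector of all monomials of degree at most $q$ in $(x,u)$. MoFi receives inputs $x_1,\dots,x_N$, but not their outputs $y_i=f(x_i)$. It also receives a symmetric matrix $\widehat S$ with
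$$\|\widehat S-S\|\le\mu,\qquad S=\frac1N\sum_i\phi(x_i,y_i)\phi(x_i,y_i)^\top. \tag{2}$$
Define
$$\mathcal G=\{\Gamma\succeq0:\ \operatorname{tr}(\Gamma(\widehat S+2\mu I))\le t\}.$$
Each $\Gamma\in\mathcal G$ encodes a sum of squared identities, $\phi^\top\Gamma\phi$, which is small on average over the data.

For each $i$, MoFi keeps an ellipsoid $\mathcal E_i=\{c_i+T_iv:\|v\|\le1\}$, starting from $c_i=0$ and $T_i=MI$. It repeats the following stage $L$ times and returns the centers $c_i$.

1. **Expand.** Let $\psi(v)$ list the terms $v^\alpha/\sqrt q$ with $2\le|\alpha|\le q$. Note that $\|\psi(v)\|\le1$ when $\|v\|\le1$. With $\Phi_i=\partial_u\phi(x_i,c_i)$, compute the matrix $\Psi_i$ such that
$$\phi(x_i,c_i+T_iv)=\phi(x_i,c_i)+\Phi_iT_iv+\Psi_i\psi(v).$$

2. **Relax.** For $\Gamma\succeq0$, define a quadratic form $Q_{i,\Gamma}$ and a positive definite matrix $\Omega_i(\Gamma)$ by
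$$Q_{i,\Gamma}(a)=\min_z\big[(a+\Psi_iz)^\top\Gamma(a+\Psi_iz)+\|z\|^2\big],$$
$$u^\top\Omega_i(\Gamma)u=Q_{i,\Gamma}(\Phi_iu)+\|u\|^2/M^2 .$$

3. **Select.** Find one $\Gamma\in\mathcal G$ that maximizes $\frac1N\sum_i\log\det\Omega_i(\Gamma)$ to within $t$.

4. **Update.** Let $c_i'$ minimize
$$u\longmapsto Q_{i,\Gamma}\big(\phi(x_i,c_i)+\Phi_i(u-c_i)\big)+\|u\|^2/M^2, \tag{3}$$
and reset $c_i'$ to $0$ if its norm exceeds $2M$. Let $T_i'$ be the Cholesky factor of $3\,\Omega_i(\Gamma)^{-1}$. The pair $(c_i',T_i')$ defines the next ellipsoid $\mathcal E_i'$.

The variable $z$ discounts, separately for each input, the identities that are far from linear on its ellipsoid. This prevents inputs on which the filter has already failed from spoiling the others.

### 3.3 Theoretical Analysis

We make two assumptions on a set $\mathcal X$ of inputs of norm at most $M$.

**(A) Low-degree blocks.** There is a polynomial map $P=(P_l(x,g_{<l}))_l$ of degree at most $q$, whose coefficients have absolute sum at most $M^q$, such that
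$$\|F(x,g)\|\le M,\qquad\|F(x,g)-P(x,g)\|\le\delta$$
whenever $x\in\mathcal X$ and $\|g-h(x)\|_\infty\le1/M$.

**(B) Decodable activations.** There are matrices $D,E$ with entries in $[-M,M]$ such that
$$\|h(x)-Df(x)-Ex\|\le\delta\qquad(x\in\mathcal X).$$

The learner does not know $P$, $D$ or $E$. Since $h_L=f(x)$, we may take the last block rows to be $D_L=I$ and $E_L=0$.

For $e\in\mathbb R^R$, define the perturbed forward pass by $h^e_l=F_l(x,h^e_{<l})+e_l$. Call $x$ **$M$-stable** if
$$\|h^e-h\|\le M\|e\|\quad\text{whenever }\|e\|\le1/M.$$
This is a local condition on the whole computation. The product of the Lipschitz constants of the layers may be exponentially large.

In the next four statements, assume (A) and (B) with $\delta\le\varepsilon^3/M^{47}$, assume (2), and let all $x_i$ lie in $\mathcal X$. Appendix A contains the proofs. We first show that a stage rarely loses the true output.

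**Proposition 3.1.** *In each stage, at most $tN$ indices satisfy $y_i\in\mathcal E_i$ and $y_i\notin\mathcal E_i'$.*

Next, the selected identities are nearly as informative as any other admissible choice, on almost every input.

**Proposition 3.2.** *In each stage and for each $\Gamma^*\in\mathcal G$, the selected $\Gamma$ satisfies $\Omega_i(\Gamma)\succeq t\,\Omega_i(\Gamma^*)$ for all but $5mtN$ indices.*

We compare with the true equations of the first $l$ layers. If the earlier layers are known to accuracy $\tau$, these equations are linear up to an error of order $\tau^2$. As in Newton's method, this quadratic gain pays for the polynomial losses.

**Proposition 3.3.** *For each $l$ there is $\Gamma^*_l\in\mathcal G$ with the following property. If $x_i$ is $M$-stable, $y_i\in\mathcal E_i$ and $\|D_{<l}T_i\|\le\tau$, then*
$$t\,\Omega_i(\Gamma_l^*)\succeq3\tau^{-2}D_{\le l}^\top D_{\le l}.$$

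Each stage therefore determines one more layer at the same accuracy $\tau$.

**Theorem 3.4.** *MoFi returns $\|c_i-y_i\|\le\varepsilon$ for all $M$-stable inputs $x_i$, with at most $\varepsilon N$ exceptions.*

Moments can be estimated from noisy labels, which gives our main theorem.

**Theorem 3.5.** *Assume (A) and (B) with $\delta\le\varepsilon^3/M^{47}$, and let $\mathcal D$ be any distribution on $\mathcal X$. The learner receives independent examples $(x,f(x)+\xi)$, where $x\sim\mathcal D$, the noise $\xi\sim\mathcal N(0,\nu^2I)$ is independent of $x$, and $\nu\le M$ is known. With $M^{O(q)}\mathrm{poly}(1/\varepsilon)$ examples and operations, it produces a predictor $\hat f$ such that*
$$\Pr\big[\|\hat f(x)-f(x)\|>\varepsilon\big]\le2\varepsilon+\Pr[x\text{ is not }M\text{-stable}].$$
*The probability is over training and a fresh $x\sim\mathcal D$. Evaluating $\hat f$ has the same cost bound, and all implied constants are absolute.*

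For blocks of constant degree, such as bilinear MLPs and unnormalized linear attention, this is polynomial time.

### 3.4 Computing Efficiency

We count operations on real numbers, including square roots and logarithms. The vectors $\phi$ and $\psi$ have $M^{O(q)}$ entries, and Steps 1, 2 and 4 are linear algebra.

For fixed $a$, the value $Q_{i,\Gamma}(a)$ is a minimum of affine functions of $\Gamma$. Hence $\Omega_i$ is concave in the positive semidefinite order, and Step 3 maximizes a concave function over a convex set.

By (2), $\mu I\preceq\widehat S+2\mu I\preceq M^{O(q)}I$. So $\mathcal G$ lies between two balls whose radii have ratio $M^{O(q)}/\mu$. Since $\|c_i\|,\|T_i\|\le2M$ throughout, the objective varies by at most $m\log(M^{O(q)}/\mu)$ on $\mathcal G$. With the ellipsoid method for Step 3, all $L$ stages take $M^{O(q)}\mathrm{poly}(N,\log(1/\varepsilon))$ operations.

## 4 MoFi for CoLA Transformers

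### 4.1 Low-Rank Activation Enables Learning

A transformer on $n$ tokens of width $d$ computes
$$s_0=x\in\mathbb R^{d\times n},\qquad h_l=\mathrm{Sub}_l(\mathrm{RMSNorm}(s_{l-1})),\qquad s_l=s_{l-1}+h_l ,$$
and outputs $f(x)=s_L$. Each sublayer is a gated MLP or multi-head softmax attention, with masks and rotary embeddings allowed. Each projection is a full-size layer or an auto-encoder $B\sigma(A\,\cdot)$, and $\sigma$ is SiLU or GELU. We call $h_l$ the *write* of sublayer $l$, and regard $(h_1,\dots,h_L,s_L)$ as the activations of a network with $L+1$ layers.

Let $K$ bound $n$, $L$, all widths, the noise level $\nu$, and the magnitudes of all weights, inputs and intermediate values on $\mathcal X$. For $2\le\rho\le K$, call the transformer **$\rho$-tame** if the following hold on $\mathcal X$.

- All arguments of $\sigma$ and all unmasked attention logits lie in $[-\rho,\rho]$.
- Each softmax denominator, and each quantity under the square root of an RMSNorm, stays in an interval $[Z,\rho Z]\subset[1/K,K]$. Here $Z$ may depend on the sublayer, head and position.

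It has **independent low-rank writes with error $\eta$** if there are matrices $U_l\in\mathbb R^{d\times r_l}$ with orthonormal columns such that:

- every column of $h_l(x)$ is within $\eta$ of $\operatorname{col}(U_l)$ for all $x\in\mathcal X$;
- $U=[U_1,\dots,U_L]$ satisfies $\|Ua\|\ge\|a\|/K$ for all $a$.

In CoLA the first condition holds by construction with $\eta=0$, because each write ends in a factor $B_l$ with $r$ columns. The second asks that these factors be quantitatively independent, which requires $Lr\le d$ when they have full rank.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Consider a $\rho$-tame transformer with independent low-rank writes with error $\eta\le(\varepsilon/K)^C$. Under any distribution on $\mathcal X$, and with label noise as in Theorem 3.5, one can learn a predictor satisfying*
$$\Pr\big[\|\hat f(x)-f(x)\|_{\rm F}>\varepsilon\big]\le2\varepsilon+\Pr[x\text{ is not }K\text{-stable}]$$
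*with $\exp\big((C\rho\log(K/\varepsilon))^C\big)$ examples and operations.*

For $K=\mathrm{poly}(d)$ and $\rho=\mathrm{polylog}(d)$, the cost is quasi-polynomial in $d/\varepsilon$.

### 4.2 Lower Bounds

MoFi uses the labels only through averages, so it is a statistical query algorithm with access to unlabeled inputs. Say that a class has *query cost at least $V$* if every such algorithm whose queries have tolerance $1/V$ needs at least $V$ queries to predict within $1/4$ with probability $3/4$.

**Theorem 4.2.** *There are two classes of single-token CoLA transformers with $K=\mathrm{poly}(d)$, all inputs $K$-stable, a known input distribution and noiseless labels, as follows.*

1. *For $2\le k\le\sqrt d$, the first has one sublayer, is $O(k^2)$-tame, and has independent low-rank writes with error $0$. Its query cost is $d^{\Omega(k)}$.*
2. *The second has auto-encoders of rank $2$ and is $2$-tame. All its writes lie in one fixed plane, and it has independent low-rank writes with error $2/d$. Its query cost is $2^{\Omega(d)}$.*

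Part 1 shows that one sublayer already forces quasi-polynomial cost. Part 2 shows that exactly low-rank writes do not suffice without independence, and that $\eta$ must be polynomially small.

## 5 Conclusions

Independent low-rank writes leave a linear record of the whole computation in the output. For a stable network, this record makes the cost of learning all the layers polynomial in the cost $M^{q}$ of fitting one by polynomial regression. It remains open whether gradient descent can exploit the same record.

## 6 Limitations

Theorem 4.1 needs $\sum_lr_l\le d$. It covers, for example, depth and rank both of order $\sqrt d$, but not a deep model that uses all of the default CoLA rank $d/4$. Its uniform bound on $\eta$ is stronger than the 95% energy criterion of Liu et al. The labels are noisy final hidden states, not sampled tokens. MoFi is not a practical training method, and its predictor is not a transformer. We do not show that stability is necessary. ReLU is not covered in general, because its approximate degree is too large.

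## A Proof of Theoretical Results

From (1), $M\ge2$ and $\delta\le\varepsilon^3/M^{47}$, we have $t\le1/24$ and $\delta\le t\tau^2$. From (2),
$$S\preceq\widehat S+2\mu I\preceq S+3\mu I. \tag{4}$$

**Proof of Proposition 3.1.** By (4), the average of $\phi(x_i,y_i)^\top\Gamma\phi(x_i,y_i)$ is at most $t$. So this quantity is at most $1$ for all but $tN$ indices.

Take such an index, and suppose $y_i=c_i+T_iv$ with $\|v\|\le1$. Assumption (A) gives $\|y_i\|\le M$. Choosing $z=\psi(v)$ then shows that (3) is at most $3$ at $u=y_i$.

The function (3) equals its nonnegative minimum plus $(u-c_i')^\top\Omega_i(\Gamma)(u-c_i')$. Its minimum is at most $3$, so $\|c_i'\|\le\sqrt3M$ and no reset occurs. Also $(y_i-c_i')^\top\Omega_i(\Gamma)(y_i-c_i')\le3$, which says that $y_i\in\mathcal E_i'$. ∎

**Proof of Proposition 3.2.** Write $\Omega_i=\Omega_i(\Gamma)$ and $\Omega_i^*=\Omega_i(\Gamma^*)$. The matrix $\Gamma'=(1-t)\Gamma+t\Gamma^*$ lies in $\mathcal G$. By concavity,
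$$\Omega_i(\Gamma')\succeq(1-t)\Omega_i+t\Omega_i^*\succeq(1-t)(\Omega_i+t\Omega_i^*).$$
The objective at $\Gamma'$ exceeds that at $\Gamma$ by at most $t$. Therefore
$$\frac1N\sum_i\log\det\big(I+t\,\Omega_i^{-1/2}\Omega_i^*\Omega_i^{-1/2}\big)\le t-m\log(1-t)\le3mt .$$
Every summand is nonnegative, and it exceeds $\log2$ if $\Omega_i\succeq t\Omega_i^*$ fails. The claim follows from $3/\log2<5$. ∎

**Proof of Proposition 3.3.** Define the coefficient matrix $\Theta$ by
$$\Theta\phi(x,u)=\big(g-P(x,g)\big)_{\le l},\qquad g=Du+Ex,$$
and put $\Gamma_l^*=\Theta^\top\Theta/(H^2\tau^4)$.

*Feasibility.* Each coordinate of $g$ has absolute coefficient sum at most $2M^2\le M^3$. Hence
$$\|\Theta\|_{\rm F}\le M^4+M^qM^{3q}\le M^{5q}.$$
For $x\in\mathcal X$ and $u=f(x)$, we have $\|g-h\|\le\delta$ and $\|h-P(x,h)\|\le\delta$. Lemma B.1(a) gives $\|\Theta\phi(x,f(x))\|\le(2+M^8)\delta\le H\delta$. By (4),
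$$\operatorname{tr}\big(\Gamma_l^*(\widehat S+2\mu I)\big)\le\frac{H^2\delta^2+3\mu M^{10q}}{H^2\tau^4}\le t^2+\frac{3t}{H^2}\le t .$$
Thus $\Gamma_l^*\in\mathcal G$.

*Linearization.* Fix an index as in the statement and drop it from the notation. Let $g^\circ$ agree with $Dc+Ex$ on the layers before $l$, and with $h$ on the other layers. Since $y\in\mathcal E$,
$$\|g^\circ-h\|\le\|D_{<l}(c-y)\|+\delta\le2\tau .$$
Let $J=I-\partial_{g_{\le l}}P_{\le l}(x,g^\circ)$. The map $P_{\le l}$ depends on $g$ only through $g_{<l}$. So
$$\Theta\Phi=JD_{\le l},\qquad\|\Theta\Psi\|\le H\tau^2, \tag{5}$$
where the inequality is Lemma B.1(c) applied to $D_{<l}T$, padded with zero rows.

*Conditioning.* Let $w$ be supported on the first $l$ layers, with $\|w\|=\tau$. Define $e$ by $e_{>l}=0$ and
$$e_{\le l}=\big(w-F(x,h+w)+F(x,h)\big)_{\le l}.$$
By induction over layers, $h^e_{\le l}=(h+w)_{\le l}$. If $\|e\|\le1/M$, stability gives $\|e\|\ge\tau/M$. Otherwise this inequality holds because $\tau\le1$.

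In the definition of $e$, replace $F$ by $P$ and expand both terms around $g^\circ$. Assumption (A) and Lemma B.1(b) give
$$\|e_{\le l}-Jw_{\le l}\|\le2\delta+H(3\tau)^2+H(2\tau)^2\le15H\tau^2\le\frac{\tau}{2M}.$$
Hence $\|Jw_{\le l}\|\ge\tau/(2M)$. By homogeneity, the least singular value of $J$ is at least $1/(2M)$.

*Conclusion.* For all $a$ and $z$, the bound in (5) yields
$$\|\Theta a\|^2\le2\|\Theta(a+\Psi z)\|^2+2H^2\tau^4\|z\|^2 .$$
Thus $Q_{\Gamma_l^*}(a)\ge\|\Theta a\|^2/(2H^2\tau^4)$. Taking $a=\Phi u$, we get
$$t\,u^\top\Omega(\Gamma_l^*)u\ge\frac{t\,\|D_{\le l}u\|^2}{8M^2H^2\tau^4}=\frac{9}{2t\tau^2}\|D_{\le l}u\|^2\ge\frac3{\tau^2}\|D_{\le l}u\|^2 .\qquad∎$$

**Proof of Theorem 3.4.** Call a stable index *good after stage $l$* if $y_i\in\mathcal E_i$ and $\|D_{\le l}T_i\|\le\tau$. All stable indices are good after stage $0$, where the second condition is empty.

In stage $l$, discard the exceptions of Proposition 3.1, and those of Proposition 3.2 for $\Gamma^*=\Gamma_l^*$. At most $6mtN$ indices are discarded. Every other index that was good has $y_i\in\mathcal E_i'$ and, by Proposition 3.3,
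$$\Omega_i(\Gamma)\succeq3\tau^{-2}D_{\le l}^\top D_{\le l}.$$
Since $T_i'^\top\Omega_i(\Gamma)T_i'=3I$, it follows that $\|D_{\le l}T_i'\|\le\tau$. So the index remains good.

In total we discard at most $6mLtN\le\varepsilon N$ indices. For the remaining stable indices, $D_L=I$ gives $\|c_i-y_i\|\le\|T_i\|\le\tau\le\varepsilon$. ∎

**Discussion.** One could try to skip Step 3 and take $\Gamma$ proportional to the inverse moment matrix. This loses the square root of the number of monomials, and so would require $\delta\le M^{-\Omega(q)}$. Degree-$q$ approximations of SiLU are not that accurate. Proposition 3.2 loses only the polynomial factor $1/t$.

**Proof of Theorem 3.5.** Let $\bar S=\mathbb E\,\phi(x,f(x))\phi(x,f(x))^\top$. Its entries are expectations of monomials $x^\alpha f(x)^\beta$ of degree at most $2q$.

From an example $(x,\tilde y)$, form the real polynomial $x^\alpha\,\mathbb E_\zeta(\tilde y+\mathrm i\zeta)^\beta$, where $\zeta\sim\mathcal N(0,\nu^2I)$. The coordinates of $\xi+\mathrm i\zeta$ are independent and rotation invariant in $\mathbb C$, so their positive powers have mean zero. The estimate is therefore unbiased. By Hölder's inequality and the Gaussian moment bounds, its second moment is at most $M^{O(q)}$.

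Average over $N$ examples to obtain $\widehat S$. Let $S$ be the matrix in (2) for $N$ further independent inputs. Both $\mathbb E\|\widehat S-\bar S\|_{\rm F}^2$ and $\mathbb E\|S-\bar S\|_{\rm F}^2$ are at most $M^{O(q)}/N$. So for $N=M^{O(q)}/(\varepsilon\mu^2)$, condition (2) fails with probability at most $\varepsilon$.

The predictor stores $\widehat S$, $N-1$ fresh inputs and a uniformly random position $j\in\{1,\dots,N\}$. Given $x$, it inserts $x$ at position $j$, runs MoFi and returns $c_j$. It returns $0$ if $\widehat S$ violates the spectral bounds of Section 3.4.

The resulting list is an i.i.d. sample independent of $j$. Hence the error probability equals the expected fraction of wrong centers. By Theorem 3.4, this is at most $2\varepsilon+\Pr[x\text{ is not }M\text{-stable}]$. ∎

**Proof of Theorem 4.1.** Take $M=(K/\varepsilon)^{C_0}$ for a large absolute constant $C_0$. Then $M$ bounds the dimensions and norms in Section 3, and $K$-stability implies $M$-stability. It suffices to verify (A) and (B) with $\delta=M^{-50}$, which is at most $\varepsilon^3/M^{47}$.

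*Assumption (B).* Let $D_l=U_l(U^+)_l$, where $(U^+)_l$ is the $l$-th block row of the pseudoinverse. Then $\|D_l\|\le K$. Moreover, $D_l$ fixes $\operatorname{col}(U_l)$ and annihilates $\operatorname{col}(U_j)$ for $j\ne l$. Since $f(x)-x=\sum_jh_j$, each column of $h_l-D_l(f(x)-x)$ has norm at most $(1+LK)\eta$. This proves (B) once $C$ is large relative to $C_0$.

*Assumption (A).* Each write is computed from $(x,h_{<l})$ by a circuit of absolute constant depth and width $K^{O(1)}$. Its gates are affine maps with coefficients $K^{O(1)}$, products of two values, and the following functions, listed with enlarged domains.

| Function | Interval |
|---|---|
| $\sigma(z)$ | $[-\rho-1,\ \rho+1]$ |
| $e^z$ | $[-\rho-1,\ \min(\rho,\log K)+1]$ |
| $1/z$ and $1/\sqrt z$ | $[Z/2,\ 2\rho Z]$ |

The second row uses that softmax denominators are at most $K$. For $x\in\mathcal X$, each true argument is at distance at least $1/(2K)$ from the ends of its interval. Every gate is $K^{O(1)}$-Lipschitz within that distance of its true arguments.

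Replace each function by its polynomial from Lemma B.2, with error $M^{-60}$ and degree $k=O(\rho\log M)$. Together with the linear output layer, this defines $P$. The polynomials do not depend on $x$.

Now perturb each entry of $h_{<l}$ by at most $1/M$. By induction over the constant depth, the values in both circuits stay within $K^{O(1)}/M\le1/(2K)$ of the true values. By the same induction, the two circuits differ by at most $K^{O(1)}M^{-60}$. These bounds give $\|F\|\le M$ and $\|F-P\|\le M^{-50}$ on the required cube.

The degree of $P$ is $k^{O(1)}$, and its absolute coefficient sum is $K^{k^{O(1)}}$. So (A) holds with $q=k^{O(1)}$. The constants in this bound do not depend on $C_0$, and $\rho\le K$, so $q\le M$ when $C_0$ is large. Theorem 3.5 completes the proof. ∎

**Proof of Theorem 4.2.** We use the bound of Blum et al. (1994): learning a class of $W$ pairwise uncorrelated $\pm1$-valued functions with constant advantage, from statistical queries of tolerance $W^{-1/3}$, takes $\Omega(W^{1/3})$ queries. The parities $\chi_I(b)=\prod_{i\in I}b_i$ are uncorrelated for uniformly random signs $b$.

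In both constructions the output is a fixed function of $(b,\chi_I(b))$, and one of its coordinates is $\chi_I(b)$. Thus the bound applies. We may assume that $d$ is large.

Both activations satisfy $\sigma(z)-\sigma(-z)=z$. So a rank-$2$ auto-encoder computes any rank-one linear map, and a gated CoLA MLP can write the product of two linear forms into one coordinate. In both constructions the stream entering each sublayer has constant norm, so the normalization can be absorbed into the weights.

*Part 1.* The input is $(b,1,0)$ with $b\in\{\pm1\}^{d-2}$, and $|I|=k$. The number $p\in\{0,\dots,k\}$ of negative signs in $b_I$ is a linear function of the input.

The matrix $\big(\max(p-j+1,0)\big)_{p,j=0}^k$ has the second-difference matrix as its inverse, which has norm at most $4$. Put $\lambda=8(k+1)$. Since $|\sigma(z)-\max(z,0)|\le1$, the matrix with entries $\sigma(\lambda(p-j+1))/\lambda$ is within $1/8$ of the first matrix in norm. Its inverse therefore has norm at most $8$.

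Hence $k+1$ neurons with polynomial weights and arguments of size $O(k^2)$ compute $(-1)^p=\chi_I(b)$ exactly. Use them as the gate branch, let the other branch equal $1$, and write the product into the last coordinate. Stability is immediate for one sublayer. There are $\binom{d-2}{k}=d^{\Omega(k)}$ choices of $I$.

*Part 2.* The stream is $(b,o,a,z)$ with $b\in\{\pm1\}^{d-3}$, and initially $(o,a,z)=(1,1/d,0)$. For each $i\in I$, one sublayer adds $a(b_i-o)$ to $a$, which multiplies $a$ by $b_i$. A final sublayer adds $(da)\,o=\chi_I(b)$ to $z$.

All arguments of $\sigma$ lie in $[-2,2]$, and all writes lie in the $(a,z)$-plane. Every write but the last is within $2/d$ of the zero subspace, so the writes are independent with error $2/d$. There are $2^{d-3}$ choices of $I$.

It remains to check stability. Let $\omega=\sum_l\|e_l\|\le\sqrt d\,\|e\|$. Before the last write, the coordinates other than $a$ deviate by at most $\omega$ in norm. Let $\Delta$ be the absolute deviation of $a$.

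While $\Delta,\omega\le1/d$, normalization changes a write by a factor $1+O(\Delta+\omega)$. So the sublayer for $i$ multiplies $a$ by $b_i+O(\Delta+\omega)$. Since $|a|\le2/d$, the next deviation is at most
$$\Delta+O(\Delta+\omega)/d+\|e_l\|.$$
Over at most $d$ sublayers this gives $\Delta=O(\omega)$. If $K$ is a large enough power of $d$ and $\|e\|\le1/K$, the condition $\Delta,\omega\le1/d$ persists. Every write and the output then change by $O(d\omega)$, which proves $K$-stability. ∎

**Discussion.** A parity of $q$ bits is a single block of degree $q$. The same count shows that the exponent $O(q)$ in Theorem 3.5 is optimal for statistical query algorithms when $q\le\sqrt{d_{\rm in}}$.

## B Auxiliary Lemmas

**Lemma B.1.** *Assume (A) with $\delta\le1$. Fix $x\in\mathcal X$ and $g$ with $\|g-h(x)\|_\infty\le1/M$, and write $P(\cdot)=P(x,\cdot)$. For $\|w\|\le M^{-4}$:*

*(a) $\|P(g+w)-P(g)\|\le M^8\|w\|$.*

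*(b) $\|P(g+w)-P(g)-\partial P(g)w\|\le H\|w\|^2$.*

*Moreover:*

*(c) If $W\in\mathbb R^{R\times m}$ and $\|W\|\le\tau$, then the coefficient matrix of $\psi(v)$ in $P(g+Wv)$ has norm at most $H\tau^2$.*

**Proof.** Each coordinate $P_j$ is bounded by $2M$ on the cube of half-side $1/M$ around $h(x)$. By Markov's inequality for polynomials, differentiating a polynomial of degree at most $q$ on an interval of length $2/M$ multiplies its supremum norm by at most $q^2M\le M^3$. Applying this along coordinate lines gives $|\partial^\alpha P_j(g)|\le2M\cdot M^{3|\alpha|}$. Thus, for $\omega\ge0$,
$$\sum_{|\alpha|=k}\frac{|\partial^\alpha P_j(g)|}{\alpha!}\,\omega^k\le\frac{2M(M^3R\omega)^k}{k!}\le\frac{2M(M^4\omega)^k}{k!}.$$
If $M^4\omega\le1$, the sum over $k\ge1$ is at most $4M^5\omega$, and the sum over $k\ge2$ is at most $2M^9\omega^2$. Taking $\omega=\|w\|$ and multiplying by $\sqrt R$ proves (a) and (b).

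For (c), each coordinate of $Wv$ has absolute coefficient sum at most $\omega=\sqrt m\,\tau\le M^{-4}$, and this sum is submultiplicative. So the nonlinear terms of $P_j(g+Wv)$ have absolute coefficient sum at most $2M^9m\tau^2$. The matrix in (c) therefore has Frobenius norm at most $2\sqrt{qR}\,M^9m\tau^2\le H\tau^2$. ∎

**Lemma B.2.** *Let $0<\gamma<1$. Each function in the proof of Theorem 4.1 is approximated to within $\gamma$ on its interval by a polynomial of degree $k=O(\rho\log(K/\gamma))$ with absolute coefficient sum $K^{O(k)}$.*

**Proof.** SiLU, GELU and $e^z$ are holomorphic and bounded by $K^{O(1)}$ within complex distance $1$ of their intervals. For SiLU this uses $|1+e^{-z}|\ge1$ when $|\operatorname{Im}z|\le1$. For GELU it uses that the Gaussian distribution function is bounded on this strip. The functions $1/z$ and $1/\sqrt z$ have the same properties within distance $Z/4$ of their interval.

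Rescale the interval to $[-1,1]$. Each function is then holomorphic and bounded by some $V=K^{O(1)}$ in the Bernstein ellipse of parameter $\beta=1+c/\rho$, for an absolute constant $c>0$. Its Chebyshev coefficients are at most $2V\beta^{-j}$ in absolute value, and truncation at degree $k$ has error at most $2V\beta^{-k}/(\beta-1)$ (Trefethen, 2013, Theorems 8.1 and 8.2). This gives the degree.

By the three-term recurrence, the $j$-th Chebyshev polynomial has absolute coefficient sum at most $3^j$. The rescaling is affine with coefficients $K^{O(1)}$, which gives the coefficient bound. ∎
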